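# The Depth and Width Needed to Simulate Self-Attention with a Virtual Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual node lets a message-passing network share global information in linear time, which makes it a common substitute for self-attention. Cai, Hy, Yu and Wang (2023) showed that it can approximate an attention layer on $N$ tokens arbitrarily well, using either very large width or, on separated inputs, depth $O(N)$. We determine the depth and width that this simulation requires. For every attention head whose score and value matrices are nonzero and have maximum rank $s$, depth $L$ and width $W$ suffice if and only if $LW\gtrsim Ns$. The construction needs no separation assumption. The lower bound allows arbitrary continuous layers and exact real arithmetic, and it also covers linear attention and recurrent networks. We then bound the cost of a prescribed accuracy. The bounds are tight in fixed dimension, and tight up to logarithmic factors for recurrent networks in high dimension. The proofs combine sparse averaging with a topological form of communication complexity.

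## 1 Introduction

Self-attention lets every pair of tokens interact, at quadratic cost. Many cheaper architectures route all global interaction through a small shared state. In graph learning this state is a *virtual node* (Gilmer et al., 2017), which pools a message from every node and broadcasts the result. Equivariant Deep Sets (Zaheer et al., 2017) and linear attention (Katharopoulos et al., 2020; Choromanski et al., 2021) have the same form.

Cai et al. (2023) asked how large a virtual-node network must be to approximate an attention layer arbitrarily well on $N$ tokens in $\mathbb R^d$. For linear attention, they showed that depth and width independent of $N$ suffice. For softmax attention, they gave two constructions. One has constant depth and width $O(N^d)$. The other has depth $O(N)$ and width independent of $N$, but assumes that the tokens are suitably separated. This leaves open whether growth with $N$ is necessary, whether the assumption can be removed, and how depth trades against width.

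Counting bits does not answer these questions. The networks compute with real numbers, and one real coordinate can identify an entire multiset over a finite alphabet. A lower bound must therefore use the continuity of the network and of its input space.

Our starting point is the *sparse averaging* idea of Sanford, Hsu and Telgarsky (2023). If keys are placed at the vertices of a polytope, each query can select a face and average the values stored there. Attention thus carries many independent messages at once, and a two-party communication argument shows that a small memory cannot do the same. We adapt both halves of this idea to real-valued computation. Bit counting is replaced by the Borsuk–Ulam theorem. The polytope is moved to the complex plane, where every nontrivial head performs sparse averaging, even if its attention weights are nearly uniform on all real inputs of interest.

### 1.1 Our contributions

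**The trade-off for every attention head.** Our main result answers the three questions above.

**Informal Theorem 1.** *Fix a head whose score matrix $A$ and value matrix $V$ are nonzero, and let $s=\max(\operatorname{rank}A,\operatorname{rank}V)$.*

1. *If $LW\ge 4Ns+2$, virtual-node networks of depth $L$ and width $W$ approximate the head arbitrarily well on any compact domain (Theorem 4).*
2. *If $LW<s\lfloor N/3\rfloor/2$, they cannot do so on any domain with nonempty interior. Neither can recurrent networks (Theorem 5).*

**The cost of a prescribed accuracy.** We next fix an error $\epsilon$, and consider $d$-dimensional queries, keys and values with scores in $[-R,R]$.

**Informal Theorem 2.**

1. *Error $1/5$ already requires $LW=\Omega(Nd)$ once $d,R\gtrsim\log N$ (Corollary 7).*
2. *For fixed $d$ and $R$, the optimal $LW$ has order $\min\{N,(\log\frac1\epsilon/\log\log\frac1\epsilon)^d\}$ (Theorem 8).*
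3. *In high dimension, $LW=\Omega(d\min\{N,e^R/\epsilon\})$ is necessary. Two recurrent layers attain this up to logarithmic factors (Theorem 9).*

### 1.2 Related work

**Virtual nodes and set networks.** The injective multiset embeddings of Amir et al. (2023) reduce the width of the shallow construction of Cai et al. to $O(Nd)$. This corresponds to the constant-depth end of Theorem 4. Our construction for all depths uses the shifted grids of Kolmogorov (1957). Rosenbluth et al. (2024) separate attention from virtual nodes when one network must serve all graph sizes, whereas our networks may depend on $N$. Wagstaff et al. (2022) and Syed et al. (2026) use Borsuk–Ulam to bound the width of one pooling stage that must approximate all continuous set functions. We treat any number of stages, with attention itself as the target.

**Bounded precision and bounded time.** Following Sanford et al. (2023), communication lower bounds have been proved for multi-layer recurrent and linear-attention models (Sanford et al., 2024; Ye et al., 2026) and for virtual nodes (Marcoccia, 2026). They bound a product that includes the number of bits per coordinate, so they become vacuous as precision grows. Alman and Song (2023) prove a threshold in the size of the entries for the running time of attention, assuming the strong exponential time hypothesis. Theorem 9 gives an unconditional threshold for our architectures.

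**Continuous information.** Borsuk–Ulam bounds for an encoder followed by a decoder go back to DeVore et al. (1989). He and Yu (2026) apply such bounds to streaming attention states. Lemma 6 is an argument of this kind, arranged to hold at every depth. Real-valued communication was studied by Mount and Reiter (1974) and by Abelson (1980), who bounded smooth, exact protocols by the rank of a mixed Hessian. Lemma 10 is a version of Abelson's bound for continuous, approximate protocols.

**Compressing attention.** Taylor features (Alman and Song, 2023) and random features (Choromanski et al., 2021) are standard, and we claim no novelty for the two upper bounds based on them. Kochetkova et al. (2025) and Liberty et al. (2026) compress attention by selecting a subset of tokens. The latter obtain subsets of roughly $\sqrt d\,e^R/\epsilon$ tokens. Our recurrent construction borrows the centering of keys from this line of work, along with merge-and-reduce (Bentley and Saxe, 1980). Since subset selection is discontinuous, we replace it by a continuous code.

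### 1.3 Conclusion and future work

For simulating a fixed head, depth and width are interchangeable up to constants, and unlimited precision does not remove the linear dependence on $N$.

These results concern worst-case error and continuous layers. As in Cai et al. (2023) and Sanford et al. (2023), the internal sizes of the element-wise maps are not counted, and our constructions are not meant as practical algorithms. In high dimension, we leave a polynomial gap in $e^R/\epsilon$ for virtual-node networks. Our lower bounds extend to message passing on graphs with small cuts, but say little about expanders.

## 2 Preliminaries

We write $\mathbb B^d$ for the Euclidean unit ball, $\|\cdot\|$ for the Euclidean norm, and $a_+=\max(a,0)$. Constants $c,C>0$ are absolute unless stated otherwise. Throughout, $N\ge2$.

### 2.1 Attention heads and bottleneck architectures

An input is $X=(x_1,\dots,x_N)\in\mathcal X^N$, where $\mathcal X\subset\mathbb R^d$ is compact.

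**Definition 1.** The *attention head* with score matrix $A\in\mathbb R^{d\times d}$ and value matrix $V\in\mathbb R^{d'\times d}$ is
$$\mathrm{Att}_{A,V}(X)_i=\frac{\sum_j \exp(x_i^\top Ax_j)\,Vx_j}{\sum_j\exp(x_i^\top Ax_j)}.$$
We set $s=\max(\operatorname{rank}A,\operatorname{rank}V)$. A map $f$ *$\epsilon$-approximates* the head if $\|f(X)_i-\mathrm{Att}_{A,V}(X)_i\|\le\epsilon$ for all $X$ and $i$.

**Definition 2.** A *virtual-node network* of depth $L$ and width $W$ starts from $h_i^0=x_i$ and $g^0=0$, computes
$$g^t=\psi_t\Big(g^{t-1},\sum_i\phi_t(h_i^{t-1},g^{t-1})\Big),\qquad h_i^t=\chi_t(h_i^{t-1},g^t),$$
and outputs $(h_i^L)_i$. The maps are arbitrary continuous functions, and $\phi_t,\psi_t$ take values in $\mathbb R^W$.

A *recurrent network* instead computes $g_i^t=\psi_t(g^t_{i-1},h_i^{t-1})\in\mathbb R^W$ and $h_i^t=\chi_t(h_i^{t-1},g_i^t)$, starting from a fixed state. Each layer may scan in either direction.

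Linear attention with $m$ features and $d'$-dimensional values is a virtual-node layer of width $m(d'+1)$. Our lower bounds allow node states $h_i^t$ of any dimension. In our upper bounds, compactness allows each continuous map to be replaced by a ReLU network with arbitrarily small extra error.

### 2.2 Continuous protocols

**Definition 3.** Alice holds an input $x$ and Bob holds an input $y$. In a *continuous protocol* of cost $D$, they announce $D$ real numbers in a fixed speaking order. Each number is a continuous function of the speaker's input and the earlier numbers. Bob's output is any function of $y$ and the transcript.

**Lemma 1.** *Give Alice a prefix of the tokens and Bob the rest. For either network in Definition 2, a continuous protocol of cost at most $2LW$ lets Bob compute the outputs at his tokens.*

*Proof.* Each party maintains the states of its own tokens. In a virtual-node layer, both announce their part of the sum, and both compute $g^t$. In a recurrent layer, the state crosses between the parties once. ∎

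**Fact 2 (Borsuk–Ulam; see Matoušek, 2003).** *Every continuous $T:\mathbb S^{D-1}\to\mathbb R^{D-1}$ satisfies $T(z)=T(-z)$ for some $z$.*

**Lemma 3.** *Let $x(z)$ and $y(z)$ depend continuously on $z\in\mathbb S^{D-1}$, and fix a continuous protocol of cost less than $D$. There is a $z$ such that, for each $y\in\{y(z),y(-z)\}$, Bob gives the same output on $(x(z),y)$ and $(x(-z),y)$.*

*Proof.* The transcript on $(x(z),y(z))$ is continuous in $z$. By Fact 2, some $z$ and $-z$ produce the same transcript. Both mixed inputs also produce it, by induction on the messages: given the common prefix, the next speaker announces the same number on either of its two inputs. ∎

## 3 Simulating a fixed attention head

### 3.1 A virtual node suffices when $LW\gtrsim Ns$

**Theorem 4.** *Suppose $LW\ge4Ns+2$. For every $\epsilon>0$, some virtual-node network of depth $L$ and width $W$ $\epsilon$-approximates $\mathrm{Att}_{A,V}$. Its node states have dimension at most $d+d'+2$.*

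The proof is in Appendix A.1. Rounding the tokens to a fine grid lets one sum encode the whole rounded multiset. Rounding fails to be continuous at the walls of the grid, so we use $O(Ns)$ shifted grids, at least one of which has no token near a wall. Each node keeps a running average of the answers from the usable grids.

### 3.2 No bottleneck network suffices when $LW\lesssim Ns$

**Theorem 5.** *Let $N\ge3$, let $A$ and $V$ be nonzero, and let $\mathcal X$ have nonempty interior. There is an $\epsilon_0>0$ such that every virtual-node or recurrent network that $\epsilon_0$-approximates $\mathrm{Att}_{A,V}$ satisfies*
$$LW\ge s\lfloor N/3\rfloor/2.$$
*More generally, if Alice holds at least $2m$ tokens and Bob holds at least $m$, every continuous protocol that gives Bob his outputs to error $\epsilon_0$ has cost at least $ms$.*

The proof is in Appendix A.2. Lemma 3 bounds the cost from below by the rank of a matrix of derivatives. This rank is hard to compute on real inputs, where all tokens interact. We compute it at a complex input whose keys lie at the vertices of a large regular polygon. There each of Bob's tokens averages just two of Alice's, so the matrix is nearly block diagonal. Analyticity carries the rank bound back to $\mathcal X$.

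**Remark 1.** Suppose a virtual-node network also passes messages along the edges of a graph, with node states of dimension at most $W$. If $b$ edges join Alice's nodes to Bob's, the parties can exchange the states of their endpoints in each layer. Theorem 5 then gives $2LW(b+1)\ge ms$. In particular, $LW=\Omega(Ns)$ is still necessary on paths and cycles.

## 4 The cost of a prescribed accuracy

The error $\epsilon_0$ in Theorem 5 depends on the head and on $N$. To quantify this dependence, we take tokens $x_i=(q_i,k_i,v_i)\in(\mathbb B^d)^3$, a scale $R\ge1$, and the head
$$\mathrm{Att}_R(X)_i=\frac{\sum_je^{R\langle q_i,k_j\rangle}v_j}{\sum_je^{R\langle q_i,k_j\rangle}}.$$
In this section, a *network* is either architecture of Definition 2.

### 4.1 Sparse averaging is expensive even at constant error

All lower bounds in this section follow from one lemma, proved in Appendix B.1.

**Lemma 6.** *Let $k_1,\dots,k_m\in\mathbb B^d$ with $m\le N/2$. Suppose the matrix $E=(e^{R\langle k_i,k_j\rangle})_{ij}$ has least singular value $\sigma$ and largest row sum $\rho$. If*
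$$\epsilon<\frac{\sigma}{\sqrt2\,(\rho+4m)},$$
*then every network that $\epsilon$-approximates $\mathrm{Att}_R$ has $LW\ge md/4$.*

**Corollary 7.** *Suppose that $d,R\ge C\log N$, or that $d\ge2$ and $R\ge CN^2\log N$. Every network that $\frac15$-approximates $\mathrm{Att}_R$ has $LW\ge Nd/12$.*

*Proof.* Take $m=\lfloor N/2\rfloor$ unit vectors with pairwise inner products at most $1-\gamma$, where $0<\gamma\le1$. Normalized random sign vectors give $\gamma=1/2$ in the first case, and a regular polygon gives $\gamma=\Omega(N^{-2})$ in the second. In both cases $e^{\gamma R}\ge4m$. Hence $\sigma\ge\frac34e^R$ and $\rho+4m\le\frac94e^R$. Lemma 6 applies because $1/5<1/(3\sqrt2)$. ∎

### 4.2 In fixed dimension, Taylor features are optimal at every depth

**Theorem 8.** *Fix $d$ and $R$, let $\epsilon$ be sufficiently small, and set*
$$M=\min\left\{N,\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^d\right\}.$$
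*There are constants $c,C>0$, depending only on $d$ and $R$, such that every network that $\epsilon$-approximates $\mathrm{Att}_R$ has $LW\ge cM$. A virtual-node network achieves this error whenever $LW\ge CM$.*

The lower bound applies Lemma 6 to a grid of keys. The upper bound takes the better of Theorem 4 and a Taylor expansion. Appendix B.2 gives the details.

### 4.3 In high dimension, the cost is governed by $e^R/\epsilon$

**Theorem 9.** *There are constants $c,C>0$ such that the following hold for $R\ge1$ and $0<\epsilon\le c$.*

1. *If $d\ge R^2+C\epsilon^{-2/R}\log(e^R/\epsilon)$, every network that $\epsilon$-approximates $\mathrm{Att}_R$ has $LW=\Omega(d\min\{N,e^R/\epsilon\})$.*
2. *For every $d$, a recurrent network of depth $2$ and width $O(d\min\{N,e^R/\epsilon\}\log^8N)$ achieves error $\epsilon$.*
3. *For every $d$, a virtual-node network of depth $1$ and width $O(d\,e^{4R}\epsilon^{-2}\log(e^R/\epsilon))$ achieves error $\epsilon$.*

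When $\epsilon\ge e^{-R}$, the condition in part 1 holds as soon as $d\ge C'R^2$. For example, fix $\epsilon\le c$, and take $d=\lceil2\log^2N\rceil$ and $R\le\log N$. Then virtual-node networks with $LW=N^{o(1)}$ exist exactly when $R=o(\log N)$.

Part 1 uses random sign vectors as keys (Appendix B.3). Part 3 is a linear sketch of the keys and values, with error of order $W^{-1/2}$. For part 2 we repeatedly project and sketch the residual, which improves the rate to nearly $W^{-1}$ while preserving continuity (Appendix B.4).

## A Supplementary results for Section 3

### A.1 Proof of Theorem 4

We may assume $s\ge1$. Let the rows of $P\in\mathbb R^{p\times d}$ be an orthonormal basis for the sum of the row spaces of $A$ and $V$. Then $p\le2s$, and the vectors $\xi_j=Px_j$ lie in a fixed closed cube $Q$. We have $\mathrm{Att}_{A,V}(X)_i=f(x_i;\xi_1,\dots,\xi_N)$, where
$$f(x;\xi_1,\dots,\xi_N)=\frac{\sum_j\exp(x^\top AP^\top\xi_j)\,VP^\top\xi_j}{\sum_j\exp(x^\top AP^\top\xi_j)}.$$
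This function is symmetric in the $\xi_j$ and uniformly continuous on $\mathcal X\times Q^N$. Choose $\delta>0$ so that moving every coordinate of every $\xi_j$ by at most $\delta$ changes $f$ by at most $\epsilon$.

**The grids.** Let $M=Np+1$. For $a\in\{1,\dots,M\}$, call the points of $\delta(\mathbb Z+a/M)$ the *$a$-walls*. The points of $Q$ whose coordinates are all at distance at least $\delta/(6M)$ from the $a$-walls form finitely many disjoint closed boxes of side at most $\delta$. Call these the *$a$-cells*. Number them $0,1,2,\dots$, and fix a representative point in each.

Choose continuous functions $\alpha_a:\mathbb R^p\to\mathbb R$ and $\beta_a:\mathbb R^p\to[0,1]$ such that:

- $\alpha_a=(N+1)^t$ on the $a$-cell numbered $t$;
- $\beta_a=1$ if some coordinate is within $\delta/(6M)$ of an $a$-wall;
- $\beta_a=0$ if all coordinates are at distance at least $\delta/(3M)$ from the $a$-walls.

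Set $S_a=\sum_j\alpha_a(\xi_j)$ and $B_a=\sum_j\beta_a(\xi_j)$. Walls with different indices are at least $\delta/M$ apart. Each of the $Np$ coordinates can therefore make $B_a$ positive for at most one $a$. It follows that $B_a=0$ for some $a$.

**Decoding.** If $B_a<1$, every $\xi_j$ lies in an $a$-cell, and the digits of $S_a$ in base $N+1$ count the tokens in each cell. For each of the finitely many integers $S$ arising this way, let $G_a(x,S)$ be $f$ evaluated at $x$ and the corresponding multiset of representatives. Extend $G_a$ continuously to all real $S$ by piecewise linear interpolation. Then $G_a(x_i,S_a)$ is within $\epsilon$ of the target whenever $B_a<1$. So is the convex combination
$$\frac{\sum_a(1-B_a)_+\,G_a(x_i,S_a)}{\sum_a(1-B_a)_+},$$
whose denominator is at least $1$.

**The network.** The virtual node computes and broadcasts the $2M\le4Ns+2$ sums $B_1,S_1,\dots,B_M,S_M$, up to $W$ in each layer. Node $i$ stores $x_i$, the running numerator, the running denominator, and at most one $B_a$ whose partner has not yet arrived. The last layer divides the numerator by the maximum of $1$ and the denominator. All of these maps are continuous. ∎

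### A.2 Proof of Theorem 5

**Lemma 10.** *Let $F(x,y)\in\mathbb R^k$ and $c(y)\in\mathbb R^k$ be twice continuously differentiable near $(x_0,y_0)$, and let $\Psi(x,y)=\langle c(y),F(x,y)\rangle$. Suppose $H=\partial_y\partial_x\Psi$ has rank $r$ at $(x_0,y_0)$. For every neighborhood of this point, there is an $\epsilon>0$ such that any continuous protocol giving Bob $F$ to error $\epsilon$ on that neighborhood has cost at least $r$.*

*Proof.* Choose matrices $P,Q$ with $Q^\top H(x_0,y_0)P=I_r$. For $z\in\mathbb S^{r-1}$, put $x_\pm=x_0\pm\delta Pz$ and $y_\pm=y_0\pm\delta Qz$. Then
$$\begin{aligned}
\Delta(z)&:=\Psi(x_+,y_+)-\Psi(x_-,y_+)-\Psi(x_+,y_-)+\Psi(x_-,y_-)\\
&=\delta^2\int_{-1}^1\!\int_{-1}^1z^\top Q^\top H(x_0+t\delta Pz,\;y_0+t'\delta Qz)\,Pz\;dt\,dt'.
\end{aligned}$$
Fix $\delta$ so small that all these inputs lie in the neighborhood and $\Delta(z)\ge2\delta^2$ for all $z$.

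If the cost is less than $r$, Lemma 3 gives a $z$ with $\|F(x_+,y)-F(x_-,y)\|\le2\epsilon$ for both $y=y_+$ and $y=y_-$. Hence $\Delta(z)\le4\epsilon\max\|c\|$, where the maximum is over the compact set of possible $y_\pm$. This is a contradiction for small $\epsilon$. ∎

*Proof of Theorem 5.* The claim about networks follows from the claim about protocols and Lemma 1, with $m=\lfloor N/3\rfloor$.

Name $2m$ of Alice's tokens $x_1,x_1',\dots,x_m,x_m'$, and name $m$ of Bob's tokens $y_1,\dots,y_m$. Fix all other tokens. Let $F_i$ be the attention output at $y_i$, and write $F=(F_i)_i$, $x=(x_i)_i$ and $y=(y_i)_i$. Choose $c_0$ with $b:=V^\top c_0\ne0$, and define
$$J=\partial_xF,\qquad H=\partial_y\partial_x\sum_ic_0^\top F_i.$$
These formulas make sense for complex tokens wherever the softmax denominators are nonzero. We first find a complex point at which
$$\operatorname{rank}J\ge m\operatorname{rank}V,\qquad\operatorname{rank}H\ge m\operatorname{rank}A.\tag{1}$$

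**An average of two tokens.** A query $y$ that attends only to tokens $x'$ and $x'+a$ returns $Vx'+f(a,y)$, where
$$f(a,y)=\frac{e^{y^\top Aa}}{1+e^{y^\top Aa}}\,Va=\tfrac12Va+\tfrac14(y^\top Aa)\,Va+O(\|a\|^4).$$
The expansion is a convergent power series for small $a$ and bounded complex $y$. At $a=tb$, it gives
$$\partial_af=\tfrac12V+O(t),\qquad\partial_y\partial_a(c_0^\top f)=\tfrac t4A\big(\|b\|^2I+bb^\top\big)+O(t^3).$$
The matrix in parentheses is invertible. For small $t>0$, these derivatives therefore have ranks at least $\operatorname{rank}V$ and $\operatorname{rank}A$, respectively.

**The polygon.** Choose real vectors $u,w$ with $u^\top Aw=1$, and let $\omega$ be a primitive $m$th root of unity. Put $y_i^0=\omega^{-i}u$. Fix $t>0$ so small that both rank bounds hold at every $(tb,y_i^0)$, and $|t\,(y_i^0)^\top Ab|<1$. For $\lambda>0$, set
$$x_j'=\lambda\omega^jw,\qquad x_j=x_j'+a_j.$$
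The score $(y_i^0)^\top Ax_j'$ is $\lambda\omega^{j-i}$. Its real part is $\lambda$ when $j=i$, and a strictly smaller multiple of $\lambda$ otherwise.

Let each $(a_i,y_i)$ range over a small complex neighborhood of $(tb,y_i^0)$, independent of $\lambda$. The scores of $y_i$ on Bob's tokens and on the fixed tokens are $O(1)$. So for some $\gamma>0$, the real part of its score on $x_i'$ exceeds that on every token outside $\{x_i,x_i'\}$ by at least $\gamma\lambda-O(1)$. All values have norm $O(\lambda)$. Dividing the numerator and denominator of $F_i$ by $\exp(y_i^\top Ax_i')$ yields
$$F_i-Vx_i'=\frac{e^{y_i^\top Aa_i}\,Va_i+O(\lambda e^{-\gamma\lambda})}{1+e^{y_i^\top Aa_i}+O(e^{-\gamma\lambda})}.$$
We may assume $|y_i^\top Aa_i|<1$ on the neighborhood, so that $|1+e^{y_i^\top Aa_i}|\ge1$. Thus $F_i-Vx_i'$ converges uniformly to $f(a_i,y_i)$ as $\lambda\to\infty$.

These functions are holomorphic, so their derivatives converge too. Hence $J$ and $H$ tend to block diagonal matrices with the blocks computed above. Rank is lower semicontinuous, so (1) holds for large $\lambda$.

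**Return to real inputs.** Each minor of $J$ or $H$ is an entire function of the $3m$ tokens divided by a product of softmax denominators. A nonzero entire function cannot vanish on a nonempty open set of real points. Therefore (1) also holds at a real point with all $3m$ tokens in the interior of $\mathcal X$. Fix the $x_j'$ at that point, and call its remaining coordinates $(x_0,y_0)$.

Lemma 10 with $c=(c_0,\dots,c_0)$ shows that the cost is at least $m\operatorname{rank}A$. Now let $J_0=J(x_0,y_0)$ and take $c(y)=J_0(y-y_0)$, which is defined because $x$ and $y$ have the same dimension. The mixed Hessian at $(x_0,y_0)$ is then $J_0^\top J_0$, so the cost is also at least $m\operatorname{rank}V$. An error of $\epsilon_0$ per token gives an error of at most $\sqrt m\,\epsilon_0$ in $F$, so both bounds hold for small $\epsilon_0$. ∎

## B Supplementary results for Section 4

### B.1 Proof of Lemma 6

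We first use the moment curve to build a sphere of value assignments, each with many values of full length. Let $n=\lceil m/2\rceil$. For a unit vector $a=(a_0,\dots,a_{n-1})\in(\mathbb R^d)^n$, let $p_a(t)=\sum_la_lt^l$. This polynomial vanishes at no more than $n-1$ points. Hence the $(m-n+1)$th largest of $\|p_a(1)\|,\dots,\|p_a(m)\|$, which we call $\nu(a)$, is positive. Define
$$v_j(a)=\frac{p_a(j)}{\max\{\nu(a),\|p_a(j)\|\}}\in\mathbb B^d.$$
Each $v_j$ is continuous and odd in $a$. At least $m-n+1\ge m/2$ of them have norm $1$.

Alice holds the first $\lfloor N/2\rfloor$ tokens. Among them she places $r=\lfloor\lfloor N/2\rfloor/m\rfloor\ge1$ copies of $(0,k_j,v_j(a))$ for each $j$. Bob holds $(k_i,0,0)$ for each $i$. All remaining tokens are zero. The output at Bob's $i$th token is
$$o_i(a)=\frac{r\sum_jE_{ij}v_j(a)}{r\sum_jE_{ij}+N-rm}.$$
Since $N\le4rm$, the denominator is at most $r(\rho+4m)$. Also,
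$$\sum_i\Big\|\sum_jE_{ij}v_j(a)\Big\|^2\ge\sigma^2m/2.$$
So for every $a$, some $i$ satisfies $\|o_i(a)\|\ge\sigma/(\sqrt2(\rho+4m))>\epsilon$.

If $2LW<nd$, Lemmas 1 and 3 give an $a$ such that Bob's outputs agree on $a$ and $-a$. But $o_i(-a)=-o_i(a)$, and for the index above no vector is within $\epsilon$ of both. Thus $2LW\ge nd\ge md/2$. ∎

### B.2 Proof of Theorem 8

Constants in this proof depend on $d$ and $R$. Let $T=\log(1/\epsilon)/\log\log(1/\epsilon)$.

**Lower bound.** Take as keys the $m=n^d$ points of $\{0,\dots,n-1\}^d/(n\sqrt d)$. Then $E=U^{\otimes d}$, where $U=(t_a^b)_{0\le a,b<n}$ is the Vandermonde matrix with nodes $t_a=\exp(Ra/(n^2d))$. The nodes lie in $[1,e^R]$ and are at least $R/(n^2d)$ apart.

The columns of $U^{-1}$ are the coefficient vectors of the Lagrange polynomials. Each therefore has $\ell_1$ norm at most $(2e^Rn^2d/R)^{n-1}$. This gives $\sigma\ge(2n)^{-Cn}$, while $\rho\le e^Rm$. So Lemma 6 applies when $n^d\le N/2$ and $\epsilon<(2n)^{-C'n}$. Both conditions hold for $n=\lfloor\min\{(N/2)^{1/d},cT\}\rfloor$ with $c$ small, and $n\ge1$ once $\epsilon$ is small. Hence $LW=\Omega(M)$.

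**Upper bound.** Theorem 4 applies with $s=d$, so $LW\ge CN$ suffices.

Alternatively, replace $e^t$ by its Taylor polynomial of degree $p$. The relative error on $[-R,R]$ is at most $e^{2R}R^{p+1}/(p+1)!$, which is below $\epsilon/4$ for some $p=O(T)$. The output then changes by at most $(\epsilon/2)/(1-\epsilon/4)\le\epsilon$.

The new numerator and denominator are linear combinations of the $O(T^d)$ coordinates of the sums $\sum_jk_j^\alpha(v_j,1)$ with $|\alpha|\le p$. Their coefficients depend continuously on $q_i$. The virtual node broadcasts these coordinates $W$ at a time, and each node accumulates its numerator and denominator. The denominator is bounded away from zero, so the final division extends to a continuous map. ∎

### B.3 Proof of Theorem 9, part 1

Let $c_0=\frac12\inf_{R\ge1}\Pr[\mathrm{Poisson}(R)\ge R]$. This is positive, since the probability is bounded below on bounded ranges of $R$ and tends to $1/2$. Set
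$$c=c_0/40,\qquad m=\lfloor\min\{N/2,\;ce^R/\epsilon\}\rfloor\ge1,\qquad\tau=(2m)^{-1/R}\ge\epsilon^{1/R}/e.$$

Draw $2m$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the probability that some pair has $|\langle k_i,k_j\rangle|>\tau$ is at most $4m^2e^{-d\tau^2/2}$. This is less than $1/2$ by the assumption on $d$.

For $i\ne j$, we also have
$$\mathbb E\,e^{R\langle k_i,k_j\rangle}=\cosh(R/d)^d\le e^{R^2/(2d)}<2.$$
By Markov's inequality, the sum of these terms over ordered pairs is at most $16m^2$ with probability at least $1/2$. Fix an outcome with both properties, and keep the $m$ vectors with the smallest row sums. For these keys, $\rho\le e^R+16m$.

Let $G$ be their Gram matrix, and let $G^{\circ l}$ be its $l$th entrywise power. Then $E=\sum_{l\ge0}(R^l/l!)\,G^{\circ l}$. Every $G^{\circ l}$ is positive semidefinite by the Schur product theorem. For $l\ge R$, its off-diagonal entries have absolute value at most $1/(2m)$, so $G^{\circ l}\succeq I/2$. Thus $\sigma\ge c_0e^R$, and
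$$\frac{\sigma}{\sqrt2(\rho+4m)}\ge\frac{c_0e^R}{\sqrt2(e^R+20m)}\ge\frac{c_0\,\epsilon}{\sqrt2(\epsilon+20c)}>\epsilon.$$
Lemma 6 gives $LW\ge md/4$. ∎

### B.4 Proof of Theorem 9, parts 2 and 3

#### B.4.1 Continuous codes

Let $\mathcal P$ be a compact convex subset of a topological vector space. Let $\operatorname{dist}$ be a continuous pseudometric on $\mathcal P$ whose balls are convex. A *$\delta$-code of length $D$* is a continuous map $\mathrm{Enc}:\mathcal P\to\mathbb R^D$ whose fibers have diameter at most $\delta$.

**Lemma 11.** *Every $\delta$-code has a continuous decoder $\mathrm{Dec}:\mathbb R^D\to\mathcal P$ with $\operatorname{dist}(\mathrm{Dec}(\mathrm{Enc}(\mu)),\mu)\le2\delta$ for all $\mu$.*

*Proof.* By compactness, there is a $\gamma>0$ such that $\|\mathrm{Enc}(\mu)-\mathrm{Enc}(\nu)\|<\gamma$ implies $\operatorname{dist}(\mu,\nu)<2\delta$. Choose finitely many $\nu_i$ whose codes $z_i$ form a $\gamma/2$-net of $\mathrm{Enc}(\mathcal P)$. Let $\mathrm{Dec}(z)$ be the average of the $\nu_i$ with weights proportional to
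$$\big(\gamma/2+\min_j\|z-z_j\|-\|z-z_i\|\big)_+.$$
These numbers are continuous in $z$ and never all zero. If $z=\mathrm{Enc}(\mu)$, each $\nu_i$ of positive weight has $\|z-z_i\|<\gamma$, and so lies within $2\delta$ of $\mu$. Convexity of balls completes the proof. ∎

The next fact is the $M^*$ bound applied to $K_0-K_0$, whose Gaussian width is $O(\sqrt{\log n})$.

**Fact 12 (Vershynin, 2018, Theorem 9.4.2).** *Let $K_0$ be the convex hull of $n\ge2$ points in a Euclidean unit ball, and let $0<\delta\le1$. Then $K_0$ has a linear $\delta$-code of length $O(\delta^{-2}\log n)$ for the Euclidean distance.*

When only inner products with the generating points matter, a nonlinear code improves the quadratic dependence on the accuracy to a nearly linear one.

**Lemma 13.** *Let $\Phi$ be a subset of the unit ball of a Hilbert space, with an $\eta$-net $\Phi_0\subset\Phi$ of size $n$, where $\eta\le1/2$. Let $K$ be the closed convex hull of $\pm\Phi$. There is a continuous map from $K$ to $\mathbb R^D$, with $D=O(\eta^{-1}\log(2n)\log(1/\eta))$, such that any $h,h'$ with the same image satisfy $|\langle\varphi,h-h'\rangle|\le8\eta$ for all $\varphi\in\Phi$.*

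*Proof.* Let $K_0=\operatorname{conv}(\pm\Phi_0)$, and let $\pi$ be the nearest-point projection onto $K_0$. It is continuous and moves each point of $K$ by at most $\eta$. Fact 12 and Lemma 11 give a linear map $S$ with $O(\eta^{-1}\log(2n))$ coordinates and a continuous map $G$ such that $\|h-G(Sh)\|\le\sqrt\eta$ on $K_0$.

Given $h\in K$, set $h_0=\pi(h)$ and define
$$e_j=h_j-G(Sh_j),\qquad h_{j+1}=\pi(2e_j),\qquad r_j=2e_j-h_{j+1}.$$
Map $h$ to $(Sh_0,\dots,Sh_{J-1})$, where $J=\lceil\log_2(1/\eta)\rceil$.

The projection satisfies $\langle r_j,z-h_{j+1}\rangle\le0$ for all $z\in K_0$. Since $K_0$ is symmetric,
$$|\langle r_j,z\rangle|\le\langle r_j,h_{j+1}\rangle\le\tfrac14\|r_j+h_{j+1}\|^2=\|e_j\|^2\le\eta.$$
Unrolling the identity $h_j=G(Sh_j)+\frac12(h_{j+1}+r_j)$ gives
$$h_0=\sum_{j<J}2^{-j}G(Sh_j)+\sum_{j<J}2^{-j-1}r_j+2^{-J}h_J.$$
The first sum, which we call $\hat h$, depends only on the image of $h$. For $z\in K_0$, we obtain $|\langle z,h_0-\hat h\rangle|\le2\eta$.

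If $z\in\Phi_0$ is within $\eta$ of $\varphi$, then $|\langle\varphi,h\rangle-\langle z,h_0\rangle|\le2\eta$. Hence $\langle\varphi,h\rangle$ and $\langle\varphi,h'\rangle$ are both within $4\eta$ of $\langle z,\hat h\rangle$. ∎

#### B.4.2 Coding the keys and values

From now on, $\mathcal P$ is the set of probability measures on pairs $(k,v)\in(\mathbb B^d)^2$, with the weak topology. Define
$$\kappa((q,u),(k,v))=e^{R\langle q,k\rangle}(2+\langle u,v\rangle),\qquad F_{q,u}(\mu)=\int\kappa((q,u),\cdot)\,d\mu.$$
For $q,u\in\mathbb B^d$ and $\mu\in\mathcal P$, we have $F_{q,u}(\mu)\ge e^{-R}$. Set
$$\operatorname{dist}(\mu,\nu)=\max_{q,u\in\mathbb B^d}|\log F_{q,u}(\mu)-\log F_{q,u}(\nu)|.$$
This is a continuous pseudometric. If corresponding components of two mixtures with the same weights are within $\delta$, then so are the mixtures. In particular, balls are convex.

Let $\operatorname{att}(q,\mu)$ be the attention output of the query $q$ against $\mu$. Then
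$$2+\langle u,\operatorname{att}(q,\mu)\rangle=2F_{q,u}(\mu)/F_{q,0}(\mu),$$
and the left side is at most $3$. So if $\operatorname{dist}(\mu,\nu)\le\delta\le1/2$,
$$\|\operatorname{att}(q,\mu)-\operatorname{att}(q,\nu)\|\le3(e^{2\delta}-1)\le12\delta.\tag{2}$$

**Lemma 14.** *Let $0<\delta\le1/2$ and $\Lambda=\log(e^R/\delta)$.*

1. *$\mathcal P$ has a $\delta$-code of length $O(d\Lambda e^{4R}/\delta^2)$ of the form $\mu\mapsto\int\phi\,d\mu$, with $\phi$ continuous.*
2. *$\mathcal P$ has a $\delta$-code of length $O(d\Lambda^6e^R/\delta)$.*

*Proof.* Let $\Omega=\{(k,v):\|k\|^2\le1+2/R,\ \|v\|\le1\}$ and $\kappa_0=3e^{R+2}$. The kernel $\kappa$ is positive semidefinite, so $\kappa/\kappa_0$ has a continuous feature map $\varphi$ into a Hilbert space. The set $\Phi=\varphi(\Omega)$ lies in the unit ball.

Since $\kappa/\kappa_0$ is $O(R)$-Lipschitz on $\Omega\times\Omega$, we have $\|\varphi(x)-\varphi(x')\|^2\le CR\|x-x'\|$ on $\Omega$. Thus $\Phi$ has an $\eta$-net of size $n$ with $\log(2n)=O(d\log(R/\eta))$. Define $K$, $K_0$ and $\pi$ as in Lemma 13.

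*Part 1.* Take $\eta=\delta e^{-R}/(3\kappa_0)$. Let $S$ be the linear $\eta$-code for $K_0$ from Fact 12, and let $\phi=S\circ\pi\circ\varphi$. If $\mu$ and $\nu$ have the same code, then $\|\int\varphi\,d\mu-\int\varphi\,d\nu\|\le3\eta$. Hence $|F_{q,u}(\mu)-F_{q,u}(\nu)|\le\delta e^{-R}$, which gives $\operatorname{dist}(\mu,\nu)\le\delta$.

*Part 2.* We split $\mu$ into pieces whose keys lie near a known center. Fix a continuous $\theta:[0,\infty)\to[0,\frac12]$ that equals $\frac12$ on $[0,1+1/R]$ and $0$ on $[1+2/R,\infty)$. Start from $w_0=\mu$. Given $w_t$, let $m_t$ be its mass and $c_t$ its mean key, and define
$$d\mu_t=\theta(\|k-c_t\|^2)\,dw_t,\qquad w_{t+1}=w_t-\mu_t,\qquad h_t=\frac1{m_t}\int\varphi(k-c_t,v)\,d\mu_t.$$
Then $h_t\in K$ and $m_t\ge2^{-t}$. By induction, $m_t$, $c_t$ and $h_t$ are continuous in $\mu$, since they are built from integrals of jointly continuous functions over a compact set.

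The keys have variance at most $1$ under $w_t/m_t$. By Markov's inequality, at least a $1/(R+1)$ fraction of the mass satisfies $\|k-c_t\|^2\le1+1/R$. Hence $m_{t+1}\le(1-\frac1{2R+2})m_t$. For
$$T=\lceil(2R+2)\log(6e^{2R}/\delta)\rceil=O(\Lambda^2),$$
we get $0\le F_{q,u}(w_T)\le3e^Rm_T\le\delta e^{-R}/2$. Moreover,
$$F_{q,u}(\mu)=\kappa_0\sum_{t<T}m_te^{R\langle q,c_t\rangle}\langle\varphi(q,u),h_t\rangle+F_{q,u}(w_T).\tag{3}$$
Jensen's inequality gives
$$m_te^{R\langle q,c_t\rangle}\le\int e^{R\langle q,k\rangle}\,dw_t\le F_{q,u}(\mu).\tag{4}$$

Take $\eta=\delta/(16T\kappa_0)$. For each $t<T$, the code lists $m_t$, $c_t$ and the image of $h_t$ under Lemma 13. If $\mu$ and $\nu$ have the same code, then (3) and (4), applied to both, give
$$|F_{q,u}(\mu)-F_{q,u}(\nu)|\le(8T\kappa_0\eta+\delta/2)\min\{F_{q,u}(\mu),F_{q,u}(\nu)\}.$$
The factor in parentheses equals $\delta$, so $\operatorname{dist}(\mu,\nu)\le\delta$. Since $\log(R/\eta)=O(\Lambda)$, the length is $O(T\eta^{-1}d\Lambda^2)=O(d\Lambda^6e^R/\delta)$. ∎

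#### B.4.3 The networks

*Proof of part 3.* Use the first code of Lemma 14 with $\delta=\epsilon/24$. The virtual node computes $z=\sum_j\phi(k_j,v_j)/N$, and node $i$ outputs $\operatorname{att}(q_i,\mathrm{Dec}(z))$. By Lemma 11 and (2), the error is at most $\epsilon$. ∎

*Proof of part 2.* A recurrent layer can keep a position counter in its state. It can therefore apply a different continuous update at each position, by interpolating in the counter. Our first layer scans left to right and builds a summary of the keys and values. Our second layer scans right to left and carries the final summary to every token.

If $e^R/\epsilon>N$, the summary simply lists all $2Nd$ coordinates. Otherwise, use the second code of Lemma 14 with
$$\delta=\frac{\epsilon}{24(1+\log_2N)},$$
so that $\Lambda=O(\log N)$.

After $i$ tokens, the prefix is divided into blocks whose sizes are the powers of two in the binary expansion of $i$. The state holds one code per block. A new token forms a block of size one and contributes the code of its point mass. Whenever two blocks have equal size, their codes $z,z'$ are replaced by
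$$\mathrm{Enc}\big(\tfrac12\mathrm{Dec}(z)+\tfrac12\mathrm{Dec}(z')\big).$$
The schedule of merges depends only on $i$, so every update is continuous.

By induction and Lemma 11, the code of a block of size $2^l$ decodes to within $2\delta(l+1)$ of that block's empirical measure. Let $\nu$ be the mixture of the decoded final blocks, weighted by their sizes. It is within $\epsilon/12$ of the empirical measure of all tokens. Token $i$ outputs $\operatorname{att}(q_i,\nu)$, whose error is at most $\epsilon$ by (2).

The state holds $O(\log N)$ codes, each of length $O(d\,e^R\epsilon^{-1}\log^7N)$. This gives the stated width. ∎
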